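\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Proposition}[Th]{Proposition}
\newtheorem{Corollary}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{definitionremark}[Th]{Definition/Remark}
\newtheorem{remark}[Th]{Remark}
\newtheorem{ex}[Th]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\W}{W}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\VMPUM}{VMPUM}
\DeclareMathOperator{\dist}{dist}

\title{Exact linear modeling of arbitrary smooth data\\ using auxiliary variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact modeling looks for linear differential equations that are satisfied by
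given trajectories and have as few other solutions as possible. Equations with
polynomial coefficients determine a polynomial trajectory up to a scalar, but a
smooth trajectory need not satisfy any such equation. We show that this
obstruction disappears when latent unknowns and one auxiliary independent
variable are admitted. For $n\geq 2$ and $m\geq 1$ we construct a homogeneous
linear system of partial differential equations in $n+1$ variables, whose
coefficients are polynomials over $\Z[i]$ in these variables and in one real
parameter $\lambda$. Every closed linear subspace of
$\mathcal C^\infty(\R^n,\C)^m$ is, for a suitable $\lambda$, the isomorphic
image of the space of global smooth solutions under the projection onto the
first $m$ components. The auxiliary variable cannot be omitted; for $n=1$ we use
two. For $m=1$ and $n\geq 2$, one scalar equation in $n+4$ variables achieves the
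same by restriction to $\R^n$. As consequences, we characterize the manifest
behaviors of systems with polynomial coefficients and auxiliary variables, and we
obtain every complex nuclear Fr\'echet space as a solution space in three
variables.
\end{abstract}

Key words: linear exact modeling, Weyl algebra, latent variables, universal
differential equation, nuclear Fr\'echet space.

MSC 2020 classification: 93B15, 93C20, 35G35, 46A11.

\tableofcontents

\section{Introduction}

Given a set of observed signals, one wants a linear model that contains the
observations and is otherwise as small as possible. This question goes back to
\cite{W,AW}, and it was treated for multidimensional signals in \cite{Z}. The
equations in these works have constant coefficients. A continuous model of this
kind contains all derivatives of the data, so it is usually larger than their
linear span.

In \cite{ZLS,SLZ}, polynomial coefficients were admitted. Schindelar,
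Levandovskyy and Zerz \cite{SLZ} proved that the smallest such model of a
non-zero polynomial signal is one-dimensional. They conjectured a corresponding
statement for several signals and proposed to pass to rational and
rational-exponential data. This raises the question of how far the method
reaches: which data can be described exactly by linear differential equations
with polynomial coefficients?

To make the question precise, let $\A_n=\mathcal C^\infty(\R^n,\C)$ with its
usual Fr\'echet topology, and let $\W_n$ be the Weyl algebra of differential
operators with coefficients in $\C[t_1,\dots,t_n]$. A matrix
$R\in\W_N^{r\times l}$ defines the \textbf{behavior}
\[
 \Sol(R)=\{w\in\A_N^l \mid R\bullet w=0\}.
\]
Since $\W_N$ is Noetherian, every set $\Omega\subseteq\A_N^l$ lies in a smallest
behavior. This is the \textbf{variant most powerful unfalsified model}, or
$\VMPUM$, of $\Omega$. Behaviors are closed, so the best possible outcome is
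that the $\VMPUM$ equals the closed linear span of $\Omega$.

A model may involve quantities that are not observed. For $N\geq n$ and
$l\geq m$, we call the image of the map
\begin{equation}\label{manifest}
 \Sol(R)\to\A_n^m,\qquad w\mapsto (w_1,\dots,w_m)|_{\R^n\times\{0\}},
\end{equation}
a \textbf{manifest behavior}. The remaining components are the \textbf{latent}
unknowns, and the last $N-n$ coordinates are the \textbf{auxiliary} variables.
For constant coefficients, latent unknowns can always be eliminated \cite{O}.
A general algebraic framework for behaviors with latent unknowns is given in
\cite{P}.

Our main result, Theorem \ref{main}, says that for $n\geq 2$ \emph{every} closed
linear subspace of $\A_n^m$ is a manifest behavior. Moreover:
\begin{enumerate}
\item The map (\ref{manifest}) is injective, so the latent unknowns carry no
additional freedom.
\item One auxiliary variable suffices, and this is optimal
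(Proposition \ref{necessary}).
\item For given $n$ and $m$, the matrix $R$ is the same for all subspaces, except
for one real number in one entry.
\end{enumerate}
For $m=1$, the system can be replaced by a single scalar equation in $n+4$
variables (Theorem \ref{scalar}). The case $n=1$ is covered by regarding $\A_1$
as a subspace of $\A_2$. In Section \ref{appl}, we deduce that arbitrary smooth
data can be extended so that their $\VMPUM$ is their closed span. We also
determine all manifest behaviors, closed or not.

The closest earlier results concern universal differential equations. Rubel
\cite{R} gave a nonlinear algebraic ordinary differential equation whose
solutions approximate every continuous function, and Buck \cite{B} proved a
density result for a partial differential equation. Bournez and Pouly \cite{BP}
obtained approximation by the unique solutions of a fixed polynomial initial
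value problem. Our equations are linear and homogeneous, they reproduce functions
exactly, and their entire solution space is prescribed. That linear partial
differential equations with polynomial coefficients can encode arithmetic is
known from the undecidability results of Denef and Lipshitz \cite{DL}. We borrow
two devices from this literature. Bump functions that solve singular first order
equations are used in \cite{R}, and a real parameter that stores an infinite
sequence of bits is used in \cite{BP}.

The effect of an auxiliary variable is already visible in a small example.

\begin{ex}
Let $\omega(t)=\exp(e^t)$.
\begin{enumerate}
\item We have $\omega^{(k)}=p_k(e^t)\,\omega$ with a polynomial $p_k$ of degree
$k$. As $e^t$ is transcendental over $\C(t)$, no non-zero element of $\W_1$
annihilates $\omega$. Hence the $\VMPUM$ of $\omega$ is all of $\A_1$.
\item Consider unknowns $f,F,h_1,h_2$ in the variables $t,y$ with
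\[
 \partial_tF=y\,\partial_yF,\qquad \partial_yF-F=t\,h_1,\qquad
 \partial_yf=0,\qquad F-f=(y-1)h_2 .
\]
The first equation gives $F=g(ye^t)$. The second one, at $t=0$, gives $g'=g$.
Thus $f=c\,\omega$ with $c\in\C$, and $h_1,h_2$ are uniquely determined smooth
functions. The solution space is one-dimensional, and the manifest behavior is
$\C\omega$.
\end{enumerate}
\end{ex}

\section{Representations with one auxiliary variable}

Unless stated otherwise, $n\geq 2$. We write $t=(t_1,\dots,t_n)$ and denote the
auxiliary variable by $y$. We regard $\A_n$ as the space of functions in
$\A_{n+1}$ that do not depend on $y$. The letter $i$ always denotes the imaginary
unit.

\begin{definitionremark}\label{def}
A matrix $R\in\W_{n+1}^{r\times l}$ \textbf{represents} a subspace
$V\subseteq\A_n^m$ if the projection onto the first $m$ components maps $\Sol(R)$
bijectively onto $V$. We call $V$, or the condition $f\in V$,
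\textbf{representable} if $R$ can be chosen with coefficients in $\Q(i)[t,y]$.
A linear map is representable if its graph is. The following rules are immediate.
\begin{enumerate}
\item Linear differential equations with coefficients in $\Q(i)[t]$ are
representable conditions. One adds the equations $\partial_yf_j=0$.
\item A finite conjunction of representable conditions is representable. One uses
separate latent unknowns for each condition.
\item Components that are uniquely determined by the other components may be
dropped. One declares them to be latent.
\end{enumerate}
In particular, sums, compositions and kernels of representable maps are
representable.
\end{definitionremark}

Boundary conditions enter through Hadamard's division lemma.

\begin{Lemma}\label{division}
Let $p$ be a real smooth function on $\R^N$ whose gradient vanishes nowhere on
$\{p=0\}$. Then $F\in\A_N$ vanishes on $\{p=0\}$ if and only if $F=ph$ for some
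$h\in\A_N$. The function $h$ is unique.
\end{Lemma}
\begin{proof}
Near a zero of $p$, take $p$ as the first coordinate. If $F(0,x')=0$, then
$F(p,x')=p\int_0^1(\partial_1F)(sp,x')\,ds$. The local quotients are unique, and
hence agree, because $\{p\neq0\}$ is dense. The converse is clear.
\end{proof}

Consequently, if such a $p$ lies in $\Q[t,y]$, we may use the condition ``$F=G$ on
$p=0$'' in a representation. It stands for the equation $F-G=ph$ with a new and
uniquely determined latent unknown $h$.

Define the smooth function
\[
 \beta(y)=e^{1-1/y}\quad\mbox{for } y>0,\qquad \beta(y)=0\quad\mbox{for } y\leq0 .
\]

\begin{Lemma}\label{operations}
Let $\varphi\in\Q[t]$ and $1\leq j\leq n$. The following maps $\A_n\to\A_n$ are
representable:
\begin{enumerate}
\item[(a)] the substitution of $\varphi(t)$ for $t_j$,
\item[(b)] multiplication by $\cos(\pi t_j)$, by $\sin(\pi t_j)$ and by
$\pi\sin(\pi t_j)$,
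\item[(c)] multiplication by $\beta(\varphi(t))$,
\item[(d)] the substitution of $e^{2t_1}t_2$ for $t_2$.
\end{enumerate}
\end{Lemma}
\begin{proof}
In each case, we give conditions that determine a unique $F\in\A_{n+1}$ from the
input $f$. The output $g$ is then defined by one more boundary condition.

(a) Require $\partial_jF=0$, and $F=f$ on $y=t_j$. Then $F$ is $f$ with $t_j$
replaced by $y$. Require $g=F$ on $y=\varphi(t)$.

(b) Require $(1+y^2)\partial_yF=\pm4it_jF$, and $F=f$ on $y=0$. Then
$F=f\exp(\pm4it_j\arctan y)$, which equals $e^{\pm i\pi t_j}f$ on $y=1$. Linear
combinations give the cosine and the sine. Finally,
\[
 \pi\sin(\pi t_j)f=\cos(\pi t_j)\,\partial_jf-\partial_j\bigl(\cos(\pi t_j)f\bigr).
\]

(c) Require $y^2\partial_yF=F$, and $F=f$ on $y=1$. For fixed $t$, the function
$F$ is a multiple of $e^{-1/y}$ on each open half-line. On $y<0$ this multiple is
zero, since $F$ is bounded near $y=0$. Hence $F=f(t)\beta(y)$. Require $g=F$ on
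$y=\varphi(t)$.

(d) Require $\partial_yF=2t_2\partial_2F$, and $F=f$ on $y=0$. The differential
equation says that $F(t_1,e^{-2y}t_2,t_3,\dots,t_n,y)$ does not depend on $y$.
Hence $F=f(t_1,e^{2y}t_2,t_3,\dots,t_n)$. Require $g=F$ on $y=t_1$.
\end{proof}

\section{Discrete signals inside the continuous model}

A closed subspace of $\A_n^m$ is cut out by countably many continuous
functionals, and each of them is a limit of finite combinations of point values.
We therefore need three operations: sampling a function on a dense set, forcing
sequences to tend to zero, and selecting an arbitrary set of linear relations.
All three will be carried out without further independent variables.

\subsection{Arrays}

Let $\psi(x)=\exp(-\tan^2\pi x)$ for $|x|<\frac12$, and $\psi(x)=0$ otherwise.
This function is smooth, it is positive on $(-\frac12,\frac12)$, and $\psi(0)=1$.
Define
\[
 \Pi_j:\A_n\to\A_n,\qquad \Pi_jf=\sum_{k\in\Z}f|_{t_j=k}\;\psi(t_j-k).
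\]

\begin{Lemma}\label{comb}
The maps $\Pi_j$ are representable.
\end{Lemma}
\begin{proof}
Consider the conditions
\[
 \cos^3(\pi t_j)\,\partial_jg+2\pi\sin(\pi t_j)\,g=0,\qquad g-f=\sin(\pi t_j)\,h
\]
on $f,g,h\in\A_n$. They are representable by Lemma \ref{operations}(b). Solving
the first one on each strip $|t_j-k|<\frac12$ shows that it is equivalent to
$g=\Pi_jg$. By Lemma \ref{division}, the second one holds for some $h$ if and only
if $g=f$ for $t_j\in\Z$, and then $h$ is unique. Together they say that
$g=\Pi_jf$.
\end{proof}

\begin{definitionremark}\label{arrays}
For $1\leq r\leq n$, an \textbf{$r$-array} is an arbitrary map $a:\Z^r\to\C$. We
identify it with the function
\[
 a(t_1,\dots,t_r)=\sum_{k\in\Z^r}a(k)\,\psi(t_1-k_1)\cdots\psi(t_r-k_r)\ \in\A_n ,
\]
which has the same values on $\Z^r$. A \textbf{sequence} is a $1$-array supported
in $\N_0$. For a function $g\in\A_n$ that depends only on $t_1,\dots,t_r$, the
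following conditions are representable.
\begin{enumerate}
\item $g$ is an $r$-array. This means $\Pi_jg=g$ for $j\leq r$.
\item $g$ vanishes on $\Z^r$. This means $\Pi_1\cdots\Pi_rg=0$.
\item $g$ vanishes on $\N_0^r$. This means that
$\beta(1+t_1)\cdots\beta(1+t_r)\,g$ vanishes on $\Z^r$.
\item $g$ vanishes on $\Z^r\setminus\N_0^r$. This means that $\beta(-t_j)\,g$
vanishes on $\Z^r$ for all $j\leq r$.
\end{enumerate}
If $x$ is a sequence and $\varphi\in\Q[t_1,\dots,t_r]$, then $x(\varphi(t))$ is
obtained from $x$ by Lemma \ref{operations}(a). Thus identities such as
$x(\varphi(k))=a(k)$, required for all $k\in\Z^r$ or for all $k\in\N_0^r$, are
representable.
\end{definitionremark}

\subsection{Sampling on a dense set}

A functional $f\mapsto c\,f(q)$ on $\A_n$ with $c\in\R$ will be called a
\textbf{sample} with node $q$ and weight $c$.

\begin{Proposition}\label{sampling}
There are representable maps $S_1,S_2$ from $\A_n$ to the space of $n$-arrays such
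that every entry of $S_1f$ and of $S_2f$, as a functional of $f$, is a sample. The
nodes that occur with non-zero weight are dense in $\R^n$.
\end{Proposition}
\begin{proof}
Write $t'=(t_2,\dots,t_n)$. By Lemma \ref{operations}, the map sending $f$ to
\[
 h(t)=\beta(t_1-1)\,\beta(2-t_1)\;f\bigl((2t_1-3)(1+t_2^2),\,t'\bigr)
\]
is representable. The function $h$ vanishes unless $1<t_1<2$.

We first place dilated copies of $h$ along the $t_1$-axis. The representable
conditions
\[
 H(t_1,t')-H(t_1/2,t')=h(t),\qquad H(0,t')=0
\]
are solved by the locally finite sum
\begin{equation}\label{H}
 H(t)=\sum_{l\geq0}h(2^{-l}t_1,t').
\end{equation}
The solution is unique, since a continuous function that is invariant under
$t_1\mapsto t_1/2$ equals its value at $t_1=0$. The $l$-th term of (\ref{H})
vanishes unless $2^l<t_1<2^{l+1}$. So at most one term contributes at any point.

Next we dilate the other variables. Require that $G\in\A_n$ satisfies $\Pi_1G=G$,
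$G(0,t')=0$, and
\[
 G(2k+1,t')=H(k,t'),\qquad G(2k,t')=G(k,t'/2)\qquad\mbox{for all } k\in\Z .
\]
The last two conditions say that $\Pi_1$ annihilates $G(2t_1+1,t')-H(t)$ and
$G(2t_1,t')-G(t_1,t'/2)$. Hence all conditions are representable. Every non-zero
integer is uniquely of the form $2^e(2k+1)$ with $e\in\N_0$ and $k\in\Z$.
Therefore there is exactly one solution $G$, and it satisfies
\[
 G\bigl(2^e(2k+1),t'\bigr)=H(k,2^{-e}t').
\]

Put $S_1f=\Pi_2\cdots\Pi_nG$. The entries of this array are zero or of the form
$H(k,2^{-e}k')$ with $k'\in\Z^{n-1}$, so they are samples. By (\ref{H}), they
include the values of $h$ at all points of $(1,2)\times\R^{n-1}$ with dyadic
rational coordinates. These samples have positive weight, and their nodes are
dense in $\{|t_1|\leq1+t_2^2\}$.

Define $S_2$ in the same way, with the roles of $t_1$ and $t_2$ exchanged. The
claim follows because the sets $\{|t_1|\leq1+t_2^2\}$ and
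$\{|t_2|\leq1+t_1^2\}$ cover $\R^n$.
\end{proof}

\subsection{Decay}

Numbers $c_0,c_1,\dots$ are \textbf{rapidly decreasing} if $c_k=O(k^{-p})$ for
every $p$. In the next statement, no uniformity in $j$ is required.

\begin{Proposition}\label{decay}
The space of all $2$-arrays $a$ supported in $\N_0^2$ such that $(a(j,k))_{k\geq0}$
is rapidly decreasing for every $j$ is representable.
\end{Proposition}
\begin{proof}
Let $a$ be a $2$-array supported in $\N_0^2$. The function $F(t,y)=a(t_1,y)$ is
available as a latent unknown, as in the proof of Lemma \ref{operations}(a). For a
further unknown $G\in\A_n$, require $G=F$ on $t_2y=1$. This is allowed by Lemma
\ref{division}, and it means that
\[
 G(t)=a(t_1,1/t_2)\qquad\mbox{for } t_2\neq0 .
\]
By continuity there is at most one such $G$. It remains to show that $G$ exists if
and only if all rows of $a$ are rapidly decreasing.

Suppose that $G$ exists. It depends only on $t_1,t_2$, and it vanishes for
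$-2<t_2<0$. Hence $G(j,\cdot)$ vanishes to infinite order at $0$, and
$a(j,k)=G(j,1/k)$ is rapidly decreasing in $k$.

Conversely, suppose that all rows are rapidly decreasing. Then each
$g_j(s)=\sum_ka(j,k)\psi(s-k)$ is a Schwartz function, so $g_j(1/t_2)$ extends
smoothly by zero to $t_2=0$. The locally finite sum
$G=\sum_j\psi(t_1-j)\,g_j(1/t_2)$ has the required property.
\end{proof}

\subsection{Selection by a real parameter}

For $\lambda\in\R$, let
\[
 \Gamma_\lambda=\{k\in\N_0\mid \dist(\lambda e^{2k},2\Z)<\tfrac12\}.
\]

\begin{Proposition}\label{selection}\
\begin{enumerate}
\item Every subset of $\N_0$ equals $\Gamma_\lambda$ for some $\lambda\in\R$.
\item There is a representable map $\Theta$ from the space of sequences to $\A_n$
such that, for every $\lambda\in\R$, the function $\Theta x$ vanishes on
$t_2=\lambda$ if and only if $x(k)=0$ for all $k\in\Gamma_\lambda$.
\end{enumerate}
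\end{Proposition}
\begin{proof}
1. Let $\Gamma\subseteq\N_0$. We choose integers $\nu_k$, even for $k\in\Gamma$
and odd otherwise, such that the intervals
$I_k=e^{-2k}[\nu_k-\frac14,\nu_k+\frac14]$ are nested. This can be done
inductively, because $e^{2(k+1)}I_k$ has length $e^2/2>5/2$ and therefore contains
an interval $[\nu-\frac14,\nu+\frac14]$ with an integer $\nu$ of either parity.
The common point $\lambda$ of the $I_k$ satisfies $\Gamma_\lambda=\Gamma$.

2. Let $\chi(s)=\sum_{l\in2\Z}\psi(s-l)$. Then $\chi(s)\neq0$ if and only if
$\dist(s,2\Z)<\frac12$. We have
\[
 \Pi_2\bigl(\tfrac12(1+\cos\pi t_2)\,x(t_1)\bigr)=x(t_1)\chi(t_2).
\]
Applying Lemma \ref{operations}(d) and then $\Pi_1$ gives the representable map
\[
 \Theta x=\sum_{k\geq0}x(k)\,\chi(e^{2k}t_2)\,\psi(t_1-k).
\]
This function vanishes on $t_2=\lambda$ if and only if
$x(k)\chi(\lambda e^{2k})=0$ for all $k\geq0$.
\end{proof}

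\section{The universal model}

Two more preparations are needed. The first is the familiar reduction of a system
of equations to equations of one short form.

\begin{Lemma}\label{normalform}
Let $J\subseteq\N_0$ have infinite complement. Let $\mathcal E$ be a countable set
of homogeneous linear equations over $\Q(i)$, each involving finitely many of the
unknowns $x(a)$, $a\in J$. Then there is a set $T\subseteq\N_0^3$ such that
restriction to $J$ maps the solutions $x\in\C^{\N_0}$ of
\[
 x(a)+x(b)+i\,x(c)=0\qquad\mbox{for all }(a,b,c)\in T
\]
bijectively onto the solutions of $\mathcal E$ in $\C^J$.
\end{Lemma}
\begin{proof}
Choose $o\notin J$ and put $(o,o,o)$ into $T$. This forces $x(o)=0$. If
$a\notin J$ has not yet been used, while $b$ and $c$ lie in $J$ or have been used,
then the triple $(a,b,c)$ merely defines $x(a)=-x(b)-i\,x(c)$. Taking $c=o$ gives
multiplication by $-1$, and taking $b=o$ gives multiplication by $-i$. Combining
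these steps with the general one gives addition. So finitely many such definitions
store the value of any given $\Z[i]$-linear form in a position $a$. The triple
$(a,o,o)$ then forces this value to vanish.

Clear denominators and treat the equations of $\mathcal E$ one after the other.
Finally, add $(a,a,a)$ for every $a\notin J$ that is never used. Then all entries
outside $J$ are determined by those in $J$, and the only constraints on the latter
are the equations $\mathcal E$.
\end{proof}

For $f\in\A_n^m$, let $a_0,\dots,a_{2m-1}$ be the arrays $S_1f_j$ and $S_2f_j$,
$1\leq j\leq m$, in a fixed order. We call their entries the samples of $f$.

\begin{Lemma}\label{approx}
For every continuous linear functional $\mu$ on $\A_n^m$, there are finite
$\Q(i)$-linear combinations $\mu_0,\mu_1,\dots$ of these samples such that
\[
 \mu_k(f)-\mu(f)=O(2^{-k})\qquad\mbox{for every } f\in\A_n^m .
\]
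\end{Lemma}
\begin{proof}
We may assume that $m=1$. As a compactly supported distribution, $\mu$ has the
form $\mu(f)=\sum_{|\alpha|\leq r}\int\partial^\alpha f\,d\nu_\alpha$ with
compactly supported complex measures $\nu_\alpha$. Let $B$ be a closed ball
containing their supports in its interior, and let $\|\cdot\|$ be the norm of
$\mathcal C^{r+1}(B)$. It suffices to find, for each $\varepsilon>0$, a
combination $\mu'$ with $|\mu'(f)-\mu(f)|\leq3\varepsilon\|f\|$ for all $f$.

First replace each $\partial^\alpha$ by the corresponding difference quotient. For
a sufficiently small step size, the error is at most $\varepsilon\|f\|$, and the
new functional is integration against a complex measure supported in the interior
of $B$. Next replace this integral by a Riemann sum. By Proposition
\ref{sampling}, its nodes can be chosen in $B$ among the nodes of non-zero weight.
Since $\|f\|$ controls the first derivatives on $B$, a sufficiently fine sum has
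error at most $\varepsilon\|f\|$. We now have a finite complex combination of
samples. Approximating its coefficients by elements of $\Q(i)$ costs at most
another $\varepsilon\|f\|$.
\end{proof}

\begin{Th}\label{main}
Let $n\geq2$ and $m\geq1$. There is a matrix $R(\lambda)=R_0+\lambda R_1$, where
$R_0$ is a matrix over $\W_{n+1}$ with coefficients in $\Z[i][t,y]$ and $R_1$ is a
constant matrix with one entry $1$ and all other entries $0$, such that the
following holds. For every closed linear subspace $V\subseteq\A_n^m$, there is a
$\lambda\in\R$ for which the projection onto the first $m$ components is a
topological isomorphism
\[
 \Sol(R(\lambda))\longrightarrow V .
\]
\end{Th}
\begin{proof}
\emph{Construction of $R(\lambda)$.}
Let $\langle j,k\rangle=\frac12(j+k)(j+k+1)+k$ be Cantor's bijection
$\N_0^2\to\N_0$. The map $k\mapsto2k^2+k$ is an injection $\Z\to\N_0$. Applying it
to each coordinate and pairing repeatedly, we get a polynomial $\iota\in\Q[t]$
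that maps $\Z^n$ injectively into $\N_0$. Put $M=2m+2$ and
$d(j,k)=M\langle j,k\rangle+2m$. Consider the following conditions on
$f\in\A_n^m$ and a sequence $x$.
\begin{enumerate}
\item[(U1)] $x(M\iota(k)+e)=a_e(k)$ for all $k\in\Z^n$ and $0\leq e<2m$, where the
$a_e$ are the arrays of samples of $f$.
\item[(U2)] For every $j\in\N_0$, the numbers $x(d(j,k))$, $k\in\N_0$, are rapidly
decreasing.
\item[(U3)] $x(a)+x(b)+i\,x(c)=0$ for all $a,b,c\in\N_0$ with
$\langle a,\langle b,c\rangle\rangle\in\Gamma_\lambda$.
\end{enumerate}
Condition (U1) is representable by Proposition \ref{sampling} and
Definition/Remark \ref{arrays}. The latter also allows us to introduce the unique
$2$-array supported in $\N_0^2$ with entries $x(d(j,k))$. So (U2) is representable
by Proposition \ref{decay}. In the same way, we introduce the unique sequences
$x'$ and $x''$ with
\[
 x'(\langle j,k\rangle)=x(j)+i\,x(k),\qquad x''(\langle j,k\rangle)=x(j)+x'(k)
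 \qquad\mbox{for } j,k\in\N_0 ,
\]
and the function $g=\Theta x''$. By Proposition \ref{selection}(2), condition (U3)
holds if and only if $g$ vanishes on $t_2=\lambda$. By Lemma \ref{division}, this
is expressed by the equation
\begin{equation}\label{lambda}
 g-t_2h+\lambda h=0
\end{equation}
with a new and uniquely determined unknown $h$.

Let $R(\lambda)$ consist of all these equations, with denominators cleared and with
the components of $f$ listed first. The parameter occurs only in (\ref{lambda}).
For every $\lambda\in\R$, the solutions of $R(\lambda)$ correspond bijectively to
the pairs $(f,x)$ that satisfy (U1)--(U3).

\emph{Choice of $\lambda$.}
By the Hahn--Banach theorem, the complement of $V$ is covered by the open sets
$\{\mu\neq0\}$, where $\mu$ runs through the continuous functionals vanishing on
$V$. Since $\A_n^m$ is separable and metrizable, countably many of them suffice.
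Allowing zero functionals, we can write
\[
 V=\bigcap_{j\in\N_0}\ker\mu^{(j)} .
\]
Let $\mu^{(j)}_k$ be the approximations of $\mu^{(j)}$ from Lemma \ref{approx}.
Replacing each sample in $\mu^{(j)}_k$ by the entry of $x$ assigned to it in (U1)
gives a $\Q(i)$-linear form $\ell_{jk}(x)$.

The positions of $x$ that occur in (U1) and (U2) are pairwise distinct. They form
a set $J$ that misses the residue class of $2m+1$ modulo $M$. Apply Lemma
\ref{normalform} to this set and to the equations
\begin{equation}\label{E}
 x(d(j,k))=\ell_{jk}(x),\qquad j,k\in\N_0 .
\end{equation}
We obtain a set $T$ of triples. By Proposition \ref{selection}(1), there is a
$\lambda$ with
\[
 \Gamma_\lambda=\{\langle a,\langle b,c\rangle\rangle\mid(a,b,c)\in T\}.
\]

For this $\lambda$ and any $f\in\A_n^m$, exactly one sequence $x$ satisfies (U1)
and (U3). Indeed, (U1) and (\ref{E}) define $x$ on $J$, and Lemma \ref{normalform}
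gives a unique extension. This sequence satisfies
\[
 x(d(j,k))=\mu_k^{(j)}(f)=\mu^{(j)}(f)+O(2^{-k})\qquad\mbox{for each fixed } j .
\]
Hence (U2) holds if and only if $\mu^{(j)}(f)=0$ for all $j$, that is, if and only
if $f\in V$. So the projection is a continuous linear bijection from
$\Sol(R(\lambda))$ onto $V$. Both are Fr\'echet spaces, and the open mapping
theorem completes the proof.
\end{proof}

\begin{remark}\label{n1}
A closed subspace of $\A_1^m$ is also a closed subspace of $\A_2^m$. Thus the
theorem applies to signals in one variable, with two auxiliary variables.
\end{remark}

Latent unknowns alone do not suffice, even if they are not required to be unique.

\begin{Proposition}\label{necessary}
For every $n\geq1$, there is an $f\in\A_n$ that lies in no finite-dimensional
manifest behavior with $N=n$.
\end{Proposition}
\begin{proof}
Choose a locally finite family of disjoint closed balls $B_\alpha$,
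$\alpha\in\N_0^n$, and a smooth $f$ with $f=t^\alpha$ on $B_\alpha$. If
$L\in\W_n$ annihilates $f$, then each polynomial $L\bullet t^\alpha$ vanishes on a
ball. So $L$ annihilates all polynomials, and $L=0$.

Suppose that $f$ is the first component of a solution of $R\in\W_n^{r\times l}$.
We work over the skew field of fractions of the Ore domain $\W_n$. If the first
column of $R$ were not a right linear combination of the others, then after
clearing denominators there would be a row $X$ over $\W_n$ with
$XR=[L,0,\dots,0]$ and $L\neq0$. This would give $L\bullet f=0$, which is
impossible. Hence, clearing denominators on the right, we find a column $Q$ over
$\W_n$ with $RQ=0$ and $Q_1\neq0$. The manifest behavior then contains
$Q_1\bullet\A_n$. This space is infinite-dimensional, since it contains non-zero
functions supported in any given ball.
\end{proof}

\section{Reduction to a single equation}

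We first reduce the number of unknowns to one, and then the number of equations.

\begin{Lemma}\label{oneunknown}
For $R\in\W_N^{r\times l}$, the map
\[
 w\mapsto u(x,z)=\sum_{j=0}^{l-1}w_{j+1}(x)\,\frac{z^j}{j!}
\]
is a topological isomorphism from $\Sol(R)$ onto the common kernel in $\A_{N+1}$ of
$r+1$ operators from $\W_{N+1}$.
\end{Lemma}
\begin{proof}
The functions of this form are the solutions of $\partial_z^lu=0$. For them,
Taylor's formula gives $w_{j+1}=T_j\bullet u$ with
$T_j=\sum_{k=0}^{l-1}\frac{(-z)^k}{k!}\partial_z^{j+k}$. Take $\partial_z^l$ and
the entries of $R\,[T_0,\dots,T_{l-1}]^T$.
\end{proof}

Now let $L_1,\dots,L_r\in\W_N$ act in the variables $x$, and let $K\geq1$ exceed
their orders. With two new variables $v=(v_1,v_2)$, put
\[
 E=v_1\partial_{v_1}+v_2\partial_{v_2},\qquad D=\prod_{j=1}^r(v_1-jv_2),\qquad
 D_j=\frac{D}{v_1-jv_2},
\]
and define
\begin{equation}\label{P}
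 P=D\cdot E(E+1)\cdots(E+K-1)+v_2^{K+1}\sum_{j=1}^rD_jL_j\ \in\W_{N+2}.
\end{equation}
We will use Holmgren's theorem \cite[Theorem 8.6.5]{H}: if a solution of a
homogeneous linear equation with analytic coefficients vanishes on one side of a
$\mathcal C^1$ hypersurface near a non-characteristic point, then it vanishes in a
neighborhood of that point.

\begin{Proposition}\label{oneequation}
A function $u\in\A_{N+2}$ satisfies $P\bullet u=0$ if and only if it is independent
of $v$ and satisfies $L_j\bullet u=0$ for all $j$.
\end{Proposition}
\begin{proof}
The condition is sufficient, since $E$ annihilates functions that are independent
of $v$.

Conversely, let $P\bullet u=0$. For $\zeta\in\R$, put
$U_\zeta(x,\rho)=u(x,\rho\zeta,\rho)$. Along the line $v=\rho\,(\zeta,1)$, the
operator $E$ acts as $\theta=\rho\,\partial_\rho$. Testing on powers of $\rho$
gives the operator identity
\[
 \theta(\theta+1)\cdots(\theta+K-1)=\rho\,\partial_\rho^K\,\rho^{K-1}.
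\]
Restricting the equation to this line and cancelling $\rho^{r+1}$, we obtain
\begin{equation}\label{line}
 \Bigl(D(\zeta,1)\,\partial_\rho^K+\sum_{j=1}^rD_j(\zeta,1)L_j\Bigr)\bullet
 \bigl(\rho^{K-1}U_\zeta\bigr)=0\qquad\mbox{on }\R^{N+1}.
\end{equation}
For $\zeta=j\in\{1,\dots,r\}$, this reduces to $L_j\bullet U_j=0$. At $\rho=0$, we
find that $u_0(x)=u(x,0,0)$ is annihilated by every $L_j$, and hence by $P$.
Subtracting $u_0$ from $u$, we may assume that $u_0=0$. We must then show that
$u=0$.

Fix $\zeta\notin\{1,\dots,r\}$, so that $D(\zeta,1)\neq0$, and let
$h=\rho^{K-1}U_\zeta$. Then $\partial_\rho^kh$ vanishes on $\rho=0$ for $k<K$, and
by (\ref{line}) for all $k$. So the function $h^+$ that equals $h$ for $\rho\geq0$
and zero for $\rho<0$ is smooth and is annihilated by the operator in
(\ref{line}).

Suppose that $h^+\neq0$. The function $\rho+|x|^2$ is proper on $\{\rho\geq0\}$, so
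it attains a minimum on the support of $h^+$. The level surface through a minimum
point is non-characteristic, because the principal part of the operator is
$D(\zeta,1)\partial_\rho^K$. Since $h^+$ vanishes on one side of this surface,
Holmgren's theorem shows that the point is not in the support. This is a
contradiction. The same argument with $-\rho+|x|^2$ applies to $\rho\leq0$.

Thus $U_\zeta=0$ for all but finitely many $\zeta$, and $u=0$ by continuity.
\end{proof}

\begin{Th}\label{scalar}
For every $n\geq2$, there are operators $P_0,P_1\in\W_{n+4}$, whose coefficients
are polynomials over $\Z[i]$, with the following property. For every closed linear
subspace $V\subseteq\A_n$, there is a $\lambda\in\R$ such that restriction to
$\R^n\times\{0\}$ is a topological isomorphism
\[
 \{u\in\A_{n+4}\mid(P_0+\lambda P_1)\bullet u=0\}\longrightarrow V .
\]
\end{Th}
\begin{proof}
Apply Lemma \ref{oneunknown} to the matrix $R(\lambda)$ of Theorem \ref{main} with
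$m=1$, and clear denominators. The resulting operators lie in $\W_{n+2}$ and
depend affinely on $\lambda$. Choose $K$ larger than their orders for all
$\lambda$, and form the operator (\ref{P}). It also depends affinely on $\lambda$.
Since $u|_{z=0}=w_1$, the claim follows from Proposition \ref{oneequation}.
\end{proof}

In particular, every non-zero $f\in\A_n$ is the restriction of a function that
spans the smooth kernel of one of the operators $P_0+\lambda P_1$.

\section{Consequences for linear exact modeling}\label{appl}

\subsection{The VMPUM of extended data}

After the data have been extended, their $\VMPUM$ is as small as linearity and
closedness allow.

\begin{Corollary}\label{vmpum}
Let $n\geq2$, let $\Omega\subseteq\A_n^m$ be any set, and let $V$ be its closed
linear span.
\begin{enumerate}
\item The signals $\omega\in\Omega$ can be completed by further components to
signals $\tilde\omega\in\A_{n+1}^l$ such that the $\VMPUM$ of
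$\tilde\Omega=\{\tilde\omega\mid\omega\in\Omega\}$ is the closed span of
$\tilde\Omega$ and projects isomorphically onto $V$. The number $l$ depends only
on $n$ and $m$.
\item If $m=1$, the same holds for suitable scalar extensions
$\tilde\omega\in\A_{n+2}$, with restriction in place of projection.
\end{enumerate}
In both cases, if $\Omega$ consists of $d$ linearly independent signals, then the
$\VMPUM$ of $\tilde\Omega$ has dimension $d$.
\end{Corollary}
\begin{proof}
Theorem \ref{main}, combined with Lemma \ref{oneunknown} in the second case, gives
a behavior $\mathcal B$ that is mapped onto $V$ by a topological isomorphism. Let
$\tilde\omega\in\mathcal B$ be the preimage of $\omega$. Then the closed span of
$\tilde\Omega$ is $\mathcal B$. Every behavior containing $\tilde\Omega$ is a
closed subspace, and therefore contains $\mathcal B$.
\end{proof}

There is a similar statement for inputs and outputs.

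\begin{Corollary}
Let $n\geq2$, and let $R(\lambda)$ be the matrix of Theorem \ref{main} for
$m=m_1+m_2$. For every continuous linear map $T:\A_n^{m_1}\to\A_n^{m_2}$, there is
a $\lambda\in\R$ such that each input $f\in\A_n^{m_1}$ extends to exactly one
solution $(f,g,h)$ of $R(\lambda)$, where $h$ collects the latent unknowns, and
the output is $g=Tf$.
\end{Corollary}
\begin{proof}
The graph of $T$ is a closed subspace of $\A_n^m$.
\end{proof}

\subsection{Structure of manifest behaviors and solution spaces}

We recall some facts about nuclear spaces, see \cite{MV}. The spaces $\A_N^l$ are
nuclear Fr\'echet spaces, and this class is stable under passing to closed
subspaces and to quotients by them. Let $s$ be the space of rapidly decreasing
sequences. By the theorem of K\=omura and K\=omura \cite{KK}, every nuclear
Fr\'echet space is isomorphic to a closed subspace of $s^{\N_0}$. The map
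\[
 s^{\N_0}\to\A_n,\qquad (c_{jk})\mapsto\sum_{j\geq0}\psi(t_1-j)\sum_{k\geq0}c_{jk}e^{ikt_2},
\]
is continuous. It has a continuous left inverse, given by taking Fourier
coefficients in $t_2$ at $t_1=j$ and $t_3=\dots=t_n=0$. Hence every complex nuclear
Fr\'echet space is isomorphic to a closed subspace of $\A_n$.

\begin{Th}\label{characterization}
Let $n\geq2$. For a linear subspace $V\subseteq\A_n^m$, not necessarily closed, the
following are equivalent.
\begin{enumerate}
\item[(i)] $V$ is a manifest behavior, with any number of auxiliary variables.
\item[(ii)] $V$ is the image of a nuclear Fr\'echet space under a continuous linear
map into $\A_n^m$.
\item[(iii)] $V$ is represented by a matrix over $\W_{n+1}$.
\end{enumerate}
\end{Th}
\begin{proof}
Clearly (iii) implies (i). Every behavior is a nuclear Fr\'echet space and the map
(\ref{manifest}) is continuous, so (i) implies (ii).

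Let $V=T(X)$ as in (ii). Passing to $X/\ker T$, we may assume that $T$ is
injective. Let $\Phi$ be an isomorphism of $X$ onto a closed subspace of $\A_n$.
Then $\{(T\xi,\Phi\xi)\mid\xi\in X\}$ is closed in $\A_n^{m+1}$, so Theorem
\ref{main} provides a matrix representing it. Since $T\xi$ determines $\Phi\xi$,
the same matrix represents $V$.
\end{proof}

For example, the Schwartz space, which is a proper dense subspace of $\A_n$, is a
manifest behavior with one auxiliary variable. Finally, we can determine the
solution spaces themselves up to isomorphism.

\begin{Corollary}
A complex topological vector space is isomorphic to a behavior if and only if it
is a nuclear Fr\'echet space. All these spaces occur as solution spaces of one
family of systems $R_0+\lambda R_1$ in three variables, and also of one family of
scalar equations $(P_0+\lambda P_1)\bullet u=0$ in six variables, where
$\lambda\in\R$.
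\end{Corollary}
\begin{proof}
Behaviors are nuclear Fr\'echet spaces. Conversely, embed a given nuclear
Fr\'echet space as a closed subspace of $\A_2$, and apply Theorems \ref{main} and
\ref{scalar}.
\end{proof}

\begin{remark}
Theorem \ref{main} has no analogue for the difference algebra acting on complex
sequences, the second main setting of \cite{SLZ}. Suppose that $\C f$, with
$f(0)=1$, is a manifest behavior there. Every automorphism of $\C$ that fixes the
coefficients of the system maps solutions to solutions, and so it fixes $f$. Hence
all values of $f$ lie in the finitely generated field spanned by those
coefficients.
\end{remark}

\section*{Conclusion}

For signals in $n\geq2$ variables, linear systems with polynomial coefficients,
latent unknowns and one auxiliary variable describe every closed space of smooth
signals exactly. A single family of systems with one real parameter suffices. The
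manifest behaviors of the whole model class are characterized by a topological
condition, and no algebraic restriction on the data remains. These are existence
results: the parameter encodes infinitely many relations between samples, so the
construction is not an identification procedure for finite measurements.

Two questions are left open. For $n=1$ we have used two auxiliary variables and
shown that at least one is needed, and we do not know whether one suffices. Nor do
we know the least number of variables for which a single scalar equation has the
property of Theorem \ref{scalar}.

\end{document}
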